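# The Exact Price of Separating Time and Space in Spatiotemporal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatiotemporal graph neural networks (STGNNs) either alternate temporal and spatial processing or finish the former before starting the latter. Existing theory favors the second, cheaper design: it is as expressive when width is unlimited, and it obeys the same sensitivity bounds. Over-squashing, however, concerns representations of limited size. We determine how much wider a network must be if it alternates less often. To reproduce a network of width $d$ with only $L$ temporal–spatial blocks, width $\rho_L d$ always suffices, where $\rho_L$ is the temporal receptive field of the blocks that must be merged. Whenever $\rho_L\ge2$, width $\rho_L(d-2)$ is necessary in the worst case at the same precision, even to do noticeably better than guessing. The lower bound is unconditional and allows arbitrary temporal operators of unlimited depth. For a window of length $T$, the factor $\rho_L$ scales as $T/L$ for standard convolutions and graph-recurrent networks, and as $T^{1/L}$ for exponentially dilated convolutions. Removing a single block can raise the required width from $3$ to $T/L$. We also prove a strict hierarchy for ReLU networks on undirected graphs of polynomial size.

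## 1 Introduction

STGNNs process time series attached to the nodes of a graph by combining a sequence model with message passing. *Time-and-space* (T&S) models interleave the two, either in stacked convolutional blocks [4] or inside a recurrent cell [5]. *Time-then-space* (TTS) models encode each series once and then pass messages on a single snapshot. On a window of $T$ steps, this saves up to a factor $T$ in message passing.

Two results suggest that the saving is free. Gao and Ribeiro [2] showed that TTS models can simulate recurrent T&S models when the size of the representations is unrestricted. Marisca, Bamberger, Alippi and Bronstein [1] proved a Jacobian bound for convolutional STGNNs that does not depend on how the layers are interleaved. They inferred that TTS models suffer no additional information bottleneck, while cautioning that their bound does not settle expressivity.

Neither result measures how much a representation must hold, although compression into vectors of fixed size is the original meaning of over-squashing [3]. We therefore ask how much width it costs to alternate less often. We answer this for every number of blocks and every convolutional temporal topology that fits in the window. Our contributions are the following:

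1. We define a quantity $\rho_L$ from the temporal topology and show that multiplying the width by $\rho_L$ always suffices to reduce a network to $L$ blocks. (Section 3)
2. We prove that this factor is optimal, including its leading constant. No temporal encoder or temporal rewiring improves it. This is our main result. (Section 4)
3. We show that every additional block can give a polynomial saving in width already for ReLU networks on two stars joined by an edge. (Section 5)

## 2 Background

**Problem setting.** Each node $v$ observes $T$ vectors, indexed by the lag $\tau\in[0,T)$, where lag $0$ is the present. The graph may be directed, and $\mathcal N(v)$ is the set of incoming neighbors of $v$. The *width* is the dimension of the state $\mathbf h^v(\tau)$ passed between layers. A message-passing layer and a causal convolution act as

$$
\mathbf h^v(\tau)\leftarrow\gamma\Big(\mathbf h^v(\tau),\operatorname*{Aggr}_{u\in\mathcal N(v)}\phi\big(\mathbf h^v(\tau),\mathbf h^u(\tau)\big)\Big),
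\qquad
\mathbf h^v(\tau)\leftarrow\sigma\Big(\sum_{\delta\in\mathcal K}\mathbf W_\delta\,\mathbf h^v(\tau+\delta)\Big).
$$

The lag set $\mathcal K$ is any set of nonnegative integers containing $0$, and it may change from layer to layer. This covers standard, dilated and rewired convolutions.

**Teachers.** The network to be reproduced is the *teacher*. It has width $d$, inputs of dimension at most $d$, and a readout at lag $0$. We consider two kinds.

- A *convolutional* teacher, called an MPTCN in [1], has $k$ blocks. Each is a stack of convolutions followed by a nonempty stack of message-passing layers. Let $D_j$ be the sumset of the lag sets in block $j$. Put $D_{(i,j]}=D_{i+1}+\dots+D_j$ and $D_{(i,i]}=\{0\}$. We assume $D_{(1,k]}\subseteq[0,T)$.
- A *recurrent* teacher starts from a constant state. At each step it applies a node-wise map $\psi$ to the previous state and the new input, followed by a stack of message-passing layers. We count each step as a block, so $k=T$.

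**Students.** An *$L$-block student* alternates $L$ temporal stages with $L$ spatial stages, starting with a temporal one.

- A temporal stage computes the $T$ states of $v$ by an arbitrary function of the input sequence of $v$ and all its earlier states.
- A spatial stage is a sequence of layers. Each computes the state of $v$ at lag $\tau$ by an arbitrary function of the current states of $v$ and $\mathcal N(v)$ at that lag.

All functions may depend on the node, lag and layer. The student has *budget* $B$ if it has at most $B$ spatial layers in total. It has *capacity* $w$ if every state lies in a set of size at most $2^w$, so capacity is width times precision. The *record* of a node is the list of all its states, and takes at most $2^{wT(B+L)}$ values. The prediction at a node is any function of its record.

Temporal stages thus include convolutional, recurrent and attention-based encoders of any depth, with skip connections and node embeddings. They need not be causal.

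**Over-squashing in STGNNs.** For MPTCNs with $B_{\mathsf S}$ spatial and $B_{\mathsf T}$ temporal layers, Theorem 5.1 of [1] gives

$$
\left\|\frac{\partial \mathbf h^v_{\rm out}(j)}{\partial \mathbf h^u_{\rm in}(i)}\right\|
\le c_{\mathsf S}^{B_{\mathsf S}}\,c_{\mathsf T}^{B_{\mathsf T}}\,
\big(\mathbf S^{B_{\mathsf S}}\big)_{uv}\big(\mathbf R^{B_{\mathsf T}}\big)_{ij}.
$$

Here $\mathbf S$ and $\mathbf R$ describe the spatial and temporal topologies, and the constants come from norm bounds on the layers. The number of blocks does not appear.

We measure instead what a representation knows about a target. For a random variable $f$ with a given finite range, $\Delta(f\mid W)$ denotes the expected total variation distance between the conditional law of $f$ given $W$ and the uniform law. If $f$ has $q$ possible values, no function of $W$ predicts it with probability above $1/q+\Delta(f\mid W)$.

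## 3 Trading alternations for width

Blocks $i,\dots,j$ of a teacher can be merged by storing side by side all the time steps that they combine after their first temporal stage. The number of these steps is

$$
\rho(i,j)=\begin{cases}|D_{(i,j]}|&\text{for a convolutional teacher,}\\ j-i+1&\text{for a recurrent teacher.}\end{cases}
$$

Define

$$
\rho_L=\min_{\mathcal P}\ \max_{[i,j]\in\mathcal P}\rho(i,j),
$$

where $\mathcal P$ ranges over the partitions of $\{1,\dots,k\}$ into at most $L$ intervals.

**Proposition 3.1.** *Every teacher of width $d$ is reproduced exactly, on every graph, by an $L$-block student of width $\rho_Ld$. The student has the same precision and the same number of message-passing layers as the unrolled teacher. If the teacher is convolutional, so is the student, with the same sequence of lag sets.*

The proof is in Appendix A.1. The construction only copies states, so one might expect a well-chosen temporal encoder to do much better.

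## 4 Over-squashing with few alternations

Our main theorem shows that copying is optimal.

**Theorem 4.1.** *Fix the lag sets of a convolutional teacher, or take the recurrent case, and let $\rho_L\ge2$. Let $d\ge3$, $B\ge1$, $\varepsilon\in(0,1)$ and $\Lambda=kTdB/\varepsilon$. There are a prime $q$ with $\Lambda\le q\le\Lambda^{O(1)}$, a graph with a node $o$, an input distribution, and a teacher of the given kind with states in $\mathbb F_q^{\,d}$ and sum aggregation, such that the following holds.*

*Let $s$ be the teacher's output at $o$. Every $L$-block student with budget $B$ and capacity at most $\big(\rho_L(d-2)-1\big)\log_2q$ satisfies*

$$
\Delta\big(s\mid\text{record of }o\big)\le\varepsilon .
$$

*The construction can use either of the following:*

- *(a) a directed graph with $\Lambda^{O(\log T)}$ nodes, and $O(\log T)$ message-passing layers per teacher block;*
- *(b) an undirected tree of depth four with at most $2^T\Lambda^{O(1)}$ nodes, and $O(T)$ such layers per teacher block.*

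The proof is in Appendices A.2 and A.3. The teacher shares its parameters across nodes and time steps. Its depth does not depend on $B$, so the student may be far deeper.

Together with Proposition 3.1, the theorem shows that **the worst-case width of an $L$-block student lies between $\rho_L(d-2)$ and $\rho_Ld$**. Below this range, its prediction is almost independent of the target. At the top of the range, it can be exact. Table 1 evaluates $\rho_L$ for common designs, in each of which a balanced partition is optimal.

| Teacher | $\rho_L$ |
|---|---|
| Standard convolutions, $L_{\mathsf T}$ layers per block | $1+(\lceil k/L\rceil-1)L_{\mathsf T}(P-1)$ |
| One layer per block, with dilation $P^{j-1}$ in block $j$ | $P^{\lceil k/L\rceil-1}$ |
| Dilations $1,P,\dots,P^{L_{\mathsf T}-1}$ in every block | $1+(\lceil k/L\rceil-1)(P^{L_{\mathsf T}}-1)$ |
| Recurrent | $\lceil T/L\rceil$ |

*Table 1: The width factor for reducing $k$ blocks to $L$, with kernel size $P$.*

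**Time-then-space.** For $L=1$, the factor is $T$ for a recurrent teacher. It is at least $T/2$ for standard convolutions with $k\ge2$ whose receptive field equals the window. At equal spatial budget, a TTS model passes messages on $T$ times fewer snapshots, but in the worst case its states must be about $T$ times larger.

**Every block counts.** In the third row of the table, take $k=L+1$, $d=3$ and $T=1+L(P^{L_{\mathsf T}}-1)$. Then $\rho_L=P^{L_{\mathsf T}}\ge T/L$. Hence **a network of width $3$ with $L+1$ blocks of logarithmic depth can require width $T/L$ with $L$ blocks**.

**Dilation.** In the second row, with $T=P^k$, the factor lies between $T^{1/L}/P$ and $T^{1/L}$. A second block already lowers the price from order $T$ to order $\sqrt T$. Resetting the dilation in every block removes this advantage.

**Idea of the proof.** The teacher repeatedly computes a *gate* from a snapshot of the graph and uses it to modulate the next temporal filter. A student with too few blocks must at some point encode each series before the gates are known. A hashing argument shows that no single time step of this encoding knows the filtered values.

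This does not yet give a lower bound. The student can spread a value over the $T$ time steps as in secret sharing, compute on the shares, and decode in its next temporal stage. We exclude all such strategies by a doubling argument. If some values are hidden from every set of $p$ time steps, then a long sum of products of pairs of them is hidden from every set of $2p$ time steps. After $\lceil\log_2T\rceil$ repetitions along a tree, the value is hidden from the whole window. The next gate therefore stays unknown, and the argument continues with the next block.

## 5 Over-squashing in ReLU networks on small graphs

Theorem 4.1 uses large graphs and modular arithmetic. A strict hierarchy needs neither if the student is *causal*, meaning that its state at each time depends only on inputs up to that time.

**The task.** Take two stars with $n$ leaves each and join their centers by an edge. Let $o$ be the first center, and fix an integer $K\ge2$. In chronological order, the window contains a step $t_0$ and then, for $l=1,\dots,L$, an epoch of $T_l=K^{L-l+1}$ steps followed by one step $t_l$. Thus $K^L\le T\le3K^L$.

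A *cell* is a pair of a node and a time step. We group cells into tables:

- $G_0$ is one leaf of the second star at time $t_0$;
- $F_l$ consists of the leaves of the first star during epoch $l$;
- $G_l$ consists of the leaves of the second star at time $t_l$.

These cells carry distinct positive integer keys of size $O(nT)$, and the key of $G_0$ is $1$. The value of each cell is the key of an independent uniform cell of the next table in the list $G_0,F_1,G_1,\dots,F_L,G_L$. Values in $G_L$ are independent and uniform in $\{1,2\}$. All other cells have key and value $0$, and a flag marks the centers. The label at $o$ is the value reached by following the pointers from $G_0$.

**Theorem 5.1.** *A ReLU MPTCN with $L+1$ blocks, width $5$, $O(\log T)$ layers per block and $O(\log nT)$-bit states solves this task exactly.*

*Conversely, rewire the graph in any way such that $o$ and the endpoints of edges between the two stars make up at most $b$ nodes. If $n\ge bKT(B+L)$, every causal $L$-block student with budget $B$ and capacity $w$ has accuracy at most*

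$$
\tfrac12+5L\sqrt{w/K}.
$$

The proof is in Appendix A.4. When $b$ and $B$ are polynomial in $T$, a graph of polynomial size suffices, and accuracy $2/3$ requires capacity $\Omega(T^{1/L}/L^2)$.

## 6 Related work

The closest works are [1] and [2]. Theorem 4.1 is consistent with the theorems of both. It gives the width that a simulation like that of [2] requires, and shows that equal sensitivity bounds do not imply equal bottlenecks. Roy and Dasgupta [6] separate a joint spatiotemporal layer from two sequential designs using a fixed two-node example, without a trade-off between width and alternations.

Communication arguments give depth–width bounds for static GNNs [7, 8], and our spatial layers follow the bounded-memory model of [8]. Chen, Peng and Wu [9] proved a depth hierarchy for decoder-only Transformers. Theorem 5.1 combines their use of shrinking input segments under causality with pointer chasing [10]. Our students differ from their models in that one temporal stage can compute any function of a node's history.

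Proposition 3.1 is the familiar ghost-zone method for stencil computations. Pebbling lower bounds for such computations [11] assume that the given computation graph is evaluated, whereas Theorem 4.1 allows arbitrary encodings. Its proof uses the collision argument of the leftover hash lemma [12] and the Cauchy–Schwarz method of Babai, Nisan and Szegedy [13]. Hiding a different factor of a product from each coalition is also the obstruction to multiplicative secret sharing in [14]. A direct use of [13] costs a factor $2^T$, as in case (b). Repeating it through the bottlenecks of a tree avoids that cost in case (a).

## 7 Conclusions

The number of alternations between time and space is a resource that width can replace at an exact rate: the temporal receptive field of the merged blocks. Sensitivity bounds that count paths do not detect this cost, and no temporal encoder lowers it in the worst case.

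**Limitations and future work.** Our results concern worst-case representation at finite precision. They do not say that natural datasets need many blocks, and TTS models do well in the experiments of [1]. The exact law uses superpolynomial graphs and teachers with at least logarithmically many message-passing layers per block. Its students may rewire time but not space. Proving it on graphs of polynomial size, or against unrestricted spatial rewiring, remains open.

## Appendix A: Proofs

### A.1 Merging blocks

*Proof of Proposition 3.1.* Take an optimal partition and use one student block for each interval $[i,j]$.

In the convolutional case, suppose that the student holds the output of teacher block $i-1$ at the lags in $D_{(i-1,k]}$. For $i=1$, it holds the whole input. It runs the temporal layers of block $i$, obtaining the teacher's states at the lags in $D_{(i,k]}$.

Next, it uses the lag sets of blocks $i+1,\dots,j$ in linear layers that only copy. After these, lag $\tau$ holds one slot for each lag in $\tau+D_{(i,j]}$. Every lag set contains $0$, so all intermediate sumsets lie in $D_{(i,j]}$ and width $\rho(i,j)d$ suffices.

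For $\tau\in D_{(j,k]}$, the slots contain everything needed to compute the output of block $j$ at lag $\tau$. The teacher's message-passing layers act on each slot separately. Its remaining temporal layers become node-wise maps between slots, which we absorb into update functions. The set of slots still needed only shrinks, so the width does not grow.

In the recurrent case, the temporal stage writes at lag $0$ the output of $\psi$ for step $i$, together with the inputs of steps $i+1,\dots,j$. These fill $j-i+1$ slots, and the spatial stage then executes steps $i,\dots,j$. ∎

### A.2 Construction for Theorem 4.1

**Parameters.** Write $\rho=\rho_L$. Note that $2\le\rho\le T$ and $L<k$. Set

$$
d_0=d-2,\qquad d'=\rho d_0-1,\qquad C=d'T(B+L),\qquad n=2C+1,\qquad \kappa=k+2nd_0 .
$$

Let $q$ be the least prime above $(24kT^4\kappa/\varepsilon)^4$, and put $Q=q^C$ and $\theta=q^{-3/4}$. A student state takes at most $q^{d'}$ values, and a record at most $Q$.

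Let $(m,\lambda)=(2,\lceil\log_2T\rceil)$ in case (a), and $(m,\lambda)=(T,1)$ in case (b). Put $n'=\lceil2^{m+2}\log_2(qQ)\rceil$.

**The graph.** A *site* is a pair $u=(j,\tau)$ with *level* $j\in\{1,\dots,k\}$. We require $\tau\in D_{(j,k]}$ in the convolutional case and $\tau=T-j$ in the recurrent case. There are at most $kT$ sites.

A tree of rank $0$ is a *base node* with $n$ leaves. A tree of rank $i\ge1$ is a *sum node* with $n'$ children, called *product nodes*. Each product node has $m$ subtrees of rank $i-1$.

For each site $u$, attach a tree $V_u$ of rank $\lambda$ to a common hub $o$. In case (b), all edges are undirected. In case (a), they point toward $o$, and we add an edge from $o$ to every leaf. The graph has $O(kTn(mn')^\lambda)$ nodes, which gives the stated sizes.

**The target.** Each leaf carries $d_0$ independent uniform sequences $x\in\mathbb F_q^T$. Each site $u$ will have a value $s_u\in\mathbb F_q$ and a nonzero *gate* $g_u$. The gate is $s_u$ if $s_u\ne0$, and $1$ otherwise.

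For every sequence $x$, define linear forms $y_u$ by $y_{(1,\tau)}=x(\tau)$ and

$$
y_{(j,\tau)}=
\begin{cases}
\displaystyle\sum_{\delta\in D_j}c_j(\delta)\,g_{(j-1,\tau+\delta)}\,y_{(j-1,\tau+\delta)}&\text{(convolutional)},\\[3mm]
g_{(j-1,\tau+1)}\,y_{(j-1,\tau+1)}+x(\tau)&\text{(recurrent)}.
\end{cases}
$$

Here $c_j$ is a composition of scalar filters supported on the lag sets of block $j$, chosen so that $c_j(\delta)\neq0$ for all $\delta\in D_j$. To see that this is possible, give weight $1$ to layers with lag set $\{0\}$. Fewer than $T$ other layers remain, so $\prod_\delta c_j(\delta)$ is a nonzero polynomial of degree at most $T^2<q$ in their weights. It is therefore nonzero at some point.

Let $\alpha_u=1$ at level $1$. For $u=(j,\tau)$ with $j>1$, let $\alpha_u$ be $g_{(j-1,\tau)}$ in the convolutional case and $g_{(j-1,\tau+1)}$ in the recurrent case. Number the sequences below a base node $a\in V_u$ by $e=0,\dots,nd_0-1$, and give $a$ the value

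$$
f_a=\sum_e\alpha_u^{2e}\,y_u^e .
$$

The value $f_v$ of a product node or sum node is the product or sum of its children's values. Let $s_u$ be the value of the root of $V_u$. This defines all gates by induction on the level. The target is $s=s_{(k,0)}$.

**The teacher.** Its state consists of $d_0$ data channels, a working channel $z$ initially equal to $1$, and a fixed input label. Data channels start at zero outside the leaves. The label encodes the node's depth and an index:

- for leaves and children of product nodes, the index is the position among siblings;
- for the root of $V_{(j,\tau)}$, it is $j$ at lag $\tau$ and $0$ at other lags;
- for other nodes, it is $0$.

There are fewer than $q$ labels.

Temporal layers copy $z$ and the label. On the data channels, they apply the identity in block $1$ and the filters defining $c_j$ in block $j>1$. The activation is reduction modulo $q$. In the recurrent case, the state starts with zero data and $z=1$, and $\psi$ adds the new data, keeps $z$ and reads the new label.

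Suppose that, when spatial stage $j$ begins, every leaf holds $y_u$ and $z=\alpha_u$ at the lag of each site $u$ of level $j$. This is true for $j=1$. Using the labels to select messages, the stage proceeds as follows.

1. It computes the values $f_v$ upward in channel $z$. Base and sum nodes need one layer. Product nodes need $m$ layers, reading one child at a time.
2. The hub adds the values of the roots whose current index is $j$ (in the recurrent case, nonzero). At the lag of site $u$, this gives $s_u$.
3. The hub's value is passed to all leaves. Each leaf replaces $0$ by $1$, stores the result in $z$ and multiplies its data channels by it.

The next temporal stage then establishes the hypothesis for $j+1$. Each spatial stage has $O(m\lambda)$ layers with sum aggregation, and the hub ends with $s$ at lag $0$.

### A.3 Lower bound in Theorem 4.1

For an $\mathbb F_q$-valued variable $f$, define the collision probability

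$$
\operatorname{cp}(f\mid W)=\mathbb E\sum_z\Pr(f=z\mid W)^2 .
$$

Bounding the sum by its largest probability gives $\operatorname{cp}(f\mid W)\le1/q+\Delta(f\mid W)$. By convexity, neither $\operatorname{cp}$ nor $\Delta$ increases when $W$ is replaced by a function of $W$.

#### A.3.1 Two properties of the target

Let $\Omega=\mathbb F_q^{nd_0T}$ be the space of data below one base node.

**Lemma A.1 (Hashing).** *Let $a\in V_u$ be a base node, where $u=(j,\tau)$. Let $1\le i<j$, and fix nonzero gates at all levels below $i$. There is a surjective linear map $\Pi:\Omega\to\mathbb F_q^{nd_0\rho(i,j)}$ with the following property. If $\Pi X\ne\Pi X'$, then $f_a(X)-f_a(X')$ is a nonzero polynomial of degree at most $\kappa$ in the gates of levels $i,\dots,j-1$.*

*Proof.* In the convolutional case, let $\Pi$ list the forms $y_{(i,\tau+\delta)}$, for $\delta\in D_{(i,j]}$, of every sequence. Each is a nonzero multiple of $x(\tau+\delta)$ plus a combination of older inputs, so they are linearly independent. Expanding the recursion gives

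$$
y_u=\sum_{\delta\in D_{(i,j]}}P_\delta\,y_{(i,\tau+\delta)} .
$$

Each path of sites from $(i,\tau+\delta)$ to $u$ contributes to $P_\delta$ a nonzero multiple of the product of its gates, excluding $g_u$. Distinct paths give distinct monomials. Hence the $P_\delta$ are linearly independent multilinear polynomials.

In the recurrent case, let $\Pi$ list the independent forms $y_{(i,T-i)},x(T-i-1),\dots,x(T-j)$. Their coefficients in $y_u$ are multilinear monomials of the distinct degrees $j-i,\dots,0$.

In both cases, $\Pi X\neq\Pi X'$ implies that $y_u^e(X)-y_u^e(X')$ is a nonzero polynomial for some $e$. After multiplication by $\alpha_u^{2e}$, its monomials have degree $2e$ or $2e+1$ in $\alpha_u$. Terms with different $e$ therefore cannot cancel. The total degree is at most $k+2nd_0=\kappa$. ∎

**Lemma A.2 (Sums of products).** *Let $Y_{il}$, for $i\le n'$ and $l\le m$, be independent. Let $f_{il}\in\mathbb F_q$ and $W_{il}$ be functions of $Y_{il}$. Suppose that at least half of the indices $i$ satisfy $\operatorname{cp}(f_{il}\mid W_{il})\le\theta$ for all $l$.*

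*Let $Z=(Z_1,\dots,Z_m)$ take at most $Q$ values, where $Z_l$ is a function of $(W_{il})_i$ and $(Y_{il'})_{i,\,l'\ne l}$. Then $f=\sum_i\prod_lf_{il}$ satisfies $\Delta(f\mid Z)\le1/(qQ)$.*

*Proof.* Fix a value $\zeta$ of $Z$ and a nontrivial additive character $\chi$. Condition on all the $W_{il}$. The $Y_{il}$ remain independent, and $\mathbf 1_{Z=\zeta}$ is a product of $m$ indicators, the $l$-th of which does not depend on $(Y_{il})_i$.

As in [13], apply Cauchy–Schwarz $m$ times. The $l$-th application removes the $l$-th indicator and duplicates $(Y_{il})_i$. Averaging over the $W_{il}$ with Jensen's inequality gives

$$
\big|\mathbb E[\chi(f)\mathbf 1_{Z=\zeta}]\big|^{2^m}\le\prod_i\Big|\mathbb E\,\chi\Big(\prod_l\xi_{il}\Big)\Big| .
$$

Here $\xi_{il}$ is the difference of two copies of $f_{il}$ that are conditionally independent given $W_{il}$. The $\xi_{il}$ are independent of one another.

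Consider an index $i$ satisfying the hypothesis. By Cauchy–Schwarz, each value of $\xi_{il}$ has probability at most $\operatorname{cp}(f_{il}\mid W_{il})\le\theta$. Its law therefore has Euclidean norm at most $\sqrt\theta$. For $c\ne0$, the matrix $(\chi(cxy))_{x,y}$ has operator norm $\sqrt q$. Conditioning on $c=\prod_{l\ge3}\xi_{il}$ bounds the $i$-th factor by

$$
(m-2)\theta+\sqrt q\,\theta\le\tfrac12 .
$$

It follows that $|\mathbb E[\chi(f)\mathbf 1_{Z=\zeta}]|\le2^{-n'/2^{m+1}}\le(qQ)^{-2}$. Fourier inversion gives

$$
\big|\Pr(f=z,Z=\zeta)-\Pr(Z=\zeta)/q\big|\le(qQ)^{-2}.
$$

Summing over $z$ and $\zeta$ proves the lemma. ∎

#### A.3.2 What the student knows

Fix a student. Set $j_0=0$, and let $j_r$ be the largest $j\le k$ with $\rho(j_{r-1}+1,j)<\rho$. Since $\rho(i,i)=1$, this sequence increases until it reaches $k$. Reaching $k$ within $L$ steps would contradict the definition of $\rho_L$, so $j_L<k$.

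For a site $u$ of level $j$, let $r(u)$ be the largest $r\le L$ with $j_r<j$. This number is nondecreasing in the level and equals $L$ at the site $(k,0)$. We will show that $s_u$ is still hidden from the hub after $r(u)$ blocks.

Fix $u$ and put $r=r(u)$. We use the following notation:

- $X_u$ is the data in $V_u$, and $X_{-u}$ is all other data;
- $M^t$ is the hub's record through block $t$;
- $\mathcal H_u$ consists of the records, through block $r-1$, of the hub and all non-leaf nodes of $V_u$.

Records through a block of index at most $0$ are empty. Since $V_u$ communicates with the rest of the graph only through the hub, $\mathcal H_u$ is a function of $X_u$ and $M^{r-1}$.

Consider the star formed by a base node $a\in V_u$ and its leaves. Only $a$ sends messages out of this star. Only one outside node sends messages into it: the hub in case (a), and the parent of $a$ in case (b).

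For a value $\mathcal H$ of $\mathcal H_u$, run the star with that outside node's record taken from $\mathcal H$. Let $\Omega_a(\mathcal H)\subseteq\Omega$ be the set of data $X_a$ for which $a$ produces its record in $\mathcal H$. Let $E_{a,\tau}(X_a)$ list the leaves' states at lag $\tau$ after the temporal stage of block $r$. The function $E_{a,\tau}$ is determined by $\mathcal H$ and takes at most $q^{nd'}$ values. For $r=0$, take it to be constant.

**Lemma A.3 (Independence).** *Given $X_{-u}$ and $\mathcal H_u=\mathcal H$, the data $X_a$ of the base nodes of $V_u$ are independent and uniform on $\Omega_a(\mathcal H)$. All states after the temporal stage of block $r$ are fixed, except at the leaves of $V_u$. Moreover,*

$$
\mathbb E\big[\,|\Omega|/|\Omega_a(\mathcal H_u)|\,\big]\le Q^2 .
$$

*Proof.* If $\mathcal H_u=\mathcal H$, then $X_a\in\Omega_a(\mathcal H)$ for every $a$. Conversely, start from an input producing $\mathcal H$ and replace each $X_a$ by any element of $\Omega_a(\mathcal H)$. By induction over the layers of the first $r-1$ blocks, no state changes except at the leaves of $V_u$. The next temporal stage acts node by node. This proves the first two claims.

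The set $\Omega_a(\mathcal H)$ depends on only two records. Each of the at most $Q^2$ pairs of records occurs with probability at most the corresponding $|\Omega_a|/|\Omega|$, which gives the last claim. ∎

Given $\mathcal H$ and any nonzero gates for the levels below $u$, we classify the nodes of $V_u$.

- A base node $a$ is *good* if $\operatorname{cp}(f_a\mid E_{a,\tau})\le\theta$ for every $\tau$, when $X_a$ is uniform on $\Omega_a(\mathcal H)$.
- A sum node is *good* if at least half of its product nodes have only good children.

Let $\mathcal B_u$ be the event that the root is not good for the actual $\mathcal H_u$ and the actual gates. This event is determined by $(X_{-u},\mathcal H_u)$. If $r=0$, it is empty, because each $f_a$ is a nonzero linear form in uniform data.

**Lemma A.4 (Hiding from the whole window).** *Conditionally on any value of $(X_{-u},\mathcal H_u)$ outside $\mathcal B_u$, we have $\Delta(s_u\mid M^{r(u)})\le1/q$.*

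*Proof.* The conditioning fixes the gates of all lower levels, and Lemma A.3 applies. If $r=0$, read all states of block $r$ below as constants.

*Case (b).* Let $a(i,l)$ be the $l$-th child of the $i$-th product node. Apply Lemma A.2 with $Y_{il}=X_{a(i,l)}$ and $W_{il}=E_{a(i,l),\,l-1}$. Let $Z_l$ be the hub's states at lag $l-1$ in block $r$. Spatial layers do not mix lags, so $Z_l$ is a function of $(E_{a,l-1})_a$ and has the required form.

*Case (a).* Fix a candidate $\mu$ for the hub's states in block $r$, and run that block in $V_u$ with the hub's states replaced by $\mu$. For a set $J$ of lags, let $Z^\mu_{v,J}$ be the resulting states of $v$ at those lags. They depend only on the data below $v$.

We claim that every good node $v$ of rank $p$ satisfies

$$
\operatorname{cp}(f_v\mid Z^\mu_{v,J})\le\theta\qquad\text{whenever }|J|\le2^p .
$$

For $p=0$, this holds because $Z^\mu_{a,\{\tau\}}$ is a function of $E_{a,\tau}$.

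For $p\ge1$, split $J$ into sets $J_1,J_2$ of size at most $2^{p-1}$. Let $v(i,l)$ be the $l$-th child of the $i$-th product node of $v$. Let $Y_{il}$ be the data below it, and put $W_{il}=Z^\mu_{v(i,l),J_l}$ and $Z_l=Z^\mu_{v,J_l}$. The variable $Z_l$ is a function of the grandchildren's states at the lags in $J_l$, so it has the form required by Lemma A.2. The induction hypothesis supplies the collision bounds. Hence

$$
\Delta(f_v\mid Z^\mu_{v,J})\le1/(qQ).
$$

Since $1/q+1/(qQ)\le\theta$, the claim follows.

At the root, $2^\lambda\ge T$, so the last display holds with $J$ equal to the whole window. Write $Z^\mu$ for these states. By induction over layers, the hub's actual states equal $\mu$ exactly when the hub reproduces $\mu$ from the states that all roots produce under $\mu$. This event is determined by $Z^\mu$, because the other trees' data are fixed. Summing over the at most $Q$ candidates gives

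$$
\Delta(s_u\mid M^r)\le\sum_\mu\Delta(s_u\mid Z^\mu)\le1/q . \qquad\blacksquare
$$

**Lemma A.5 (Fresh gates are good).** *Let $u$ have level $j$ and $r=r(u)\ge1$, and put $i=j_{r-1}+1$. Keep the actual $\mathcal H_u$ and the actual gates below level $i$. Replace the gates of levels $i,\dots,j-1$ by the gates of fresh independent uniform values. Then the root of $V_u$ fails to be good with probability at most $\varepsilon/(2kT)$.*

*Proof.* Since $j>j_r\ge i$, the maximality of $j_r$ gives $\rho(i,j)\ge\rho$. Fix $\mathcal H_u$, the gates below level $i$, a base node $a$ and a lag $\tau$.

Draw $X$ uniformly from $\Omega_a$, and then $X'$ uniformly among the elements of $\Omega_a$ with the same value of $E_{a,\tau}$. This pair is independent of the fresh gates. Each fiber of the map $\Pi$ from Lemma A.1 has at most $|\Omega|q^{-nd_0\rho}$ elements. Summing over the at most $q^{nd'}$ values of $E_{a,\tau}$ gives

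$$
\Pr(\Pi X=\Pi X')\le q^{nd'-nd_0\rho}\,\frac{|\Omega|}{|\Omega_a|}=q^{-n}\frac{|\Omega|}{|\Omega_a|}.
$$

The fresh gates are independent and take each value with probability at most $2/q$. If $\Pi X\ne\Pi X'$, Lemma A.1 and the Schwartz–Zippel bound show that $f_a(X)=f_a(X')$ with probability at most $2\kappa/q$. Averaging and using Lemma A.3,

$$
\mathbb E\operatorname{cp}(f_a\mid E_{a,\tau})\le Q^2q^{-n}+2\kappa/q\le3\kappa/q .
$$

By Markov's inequality and a union bound over lags, a base node fails to be good with probability at most $3T\kappa q^{-1/4}$. By Markov's inequality again, each increase in rank multiplies this bound by at most $2m$. Since $(2m)^\lambda\le4T^2$, the bound at the root is $12T^3\kappa q^{-1/4}\le\varepsilon/(2kT)$. ∎

#### A.3.3 Completing the proof

It remains to replace the actual gates by fresh ones. Write $\mathcal I_u=(X_{-u},\mathcal H_u,M^{r(u)})$. By Lemma A.4, every $[0,1]$-valued function $\Phi$ satisfies

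$$
\mathbb E\big[\mathbf 1_{\mathcal B_u^c}\,\Phi(\mathcal I_u,s_u)\big]\le\mathbb E\,\Phi(\mathcal I_u,U)+1/q, \tag{1}
$$

where $U$ is uniform and independent of everything else.

Fix $u,r,i,j$ as in Lemma A.5. List the sites of levels $i,\dots,j-1$ as $u_1,\dots,u_p$, in order of level. Each has $r(u_t)\ge r-1$.

Let $\Phi_t$ be the probability that the root of $V_u$ is not good when $s_{u_{t+1}},\dots,s_{u_p}$ are replaced by fresh uniform values. The probability is over those fresh values only. Thus $\Phi_t$ is a function of $\mathcal H_u$, the gates below level $i$, and $s_{u_1},\dots,s_{u_t}$. We have $\Phi_p=\mathbf 1_{\mathcal B_u}$, and Lemma A.5 gives $\mathbb E\Phi_0\le\varepsilon/(2kT)$. Let $A_t$ be the indicator that none of $\mathcal B_{u_1},\dots,\mathcal B_{u_t}$ occurs.

The variable $\mathcal I_{u_t}$ determines the following:

- the gates below level $i$ and $s_{u_1},\dots,s_{u_{t-1}}$, since none depends on $X_{u_t}$;
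- $\mathcal H_u$, since it is a function of $X_u$ and $M^{r-1}$;
- $A_{t-1}$, since for $l<t$ the history $\mathcal H_{u_l}$ is a function of $X_{u_l}$ and $M^{r(u_l)-1}$, and $r(u_l)\le r(u_t)$.

We may therefore apply (1) at $u_t$ to the function $A_{t-1}\Phi_t$. This gives

$$
\mathbb E[A_t\Phi_t]\le\mathbb E[A_{t-1}\Phi_{t-1}]+1/q .
$$

Summing over $t$, the probability that $\mathcal B_u$ occurs while no bad event of a lower level occurs is at most $\varepsilon/(2kT)+kT/q$. If any bad event occurs, there is one of lowest level. Hence

$$
\Pr\Big(\bigcup_u\mathcal B_u\Big)\le\frac\varepsilon2+\frac{(kT)^2}{q}.
$$

Finally, apply Lemma A.4 at the site $(k,0)$, where $r=L$:

$$
\Delta(s\mid M^L)\le\frac1q+\frac\varepsilon2+\frac{(kT)^2}{q}\le\varepsilon .
$$

This proves Theorem 4.1. ∎

### A.4 Proof of Theorem 5.1

Let $p_l$ be the pointer into $F_l$ along the chain, and let $p'_l=F_l(p_l)$ be the pointer into $G_l$. Then $p_{l+1}=G_l(p'_l)$, and the label is $p_{L+1}$.

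**The network.** Use channels for the key, the value and the flag, one auxiliary channel, and a channel $z$ initially equal to $1$. Let $\Gamma$ bound all values. We need three operations.

- *Match* sets $z\leftarrow\operatorname{ReLU}(\text{value}-\Gamma|z-\text{key}|)$. It takes two pointwise ReLU layers, which can belong to either kind of stage.
- *Spread* replaces $z$ by its running sum over time. It takes $\lceil\log_2T\rceil$ convolutions with lag sets $\{0,2^i\}$.
- *Share* gives every node the sum of $z$ over all leaves. We use it only when the centers hold $0$ and at most one leaf per time step is nonzero. It takes three layers: replace $z$ by the sum over neighbors; add the sum over neighbors and use the flag to reset the leaves to $0$; replace $z$ by the sum over neighbors again.

Block $1$ performs Match and Share. Every later block performs Spread, Match, Spread in its temporal stage, and Share, Match, Share in its spatial stage.

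We claim that after block $l$, every node has $z=p_l$ at time $t_{l-1}$ and $z=0$ at other times. This holds for $l=1$. Given the claim for $l$, the next temporal stage finds the cell with key $p_l$ and carries $p'_l$ forward. The spatial stage then finds the cell with key $p_l'$ at time $t_l$ and distributes $p_{l+1}$. Thus block $L+1$ outputs the label.

**Lemma A.6 (One lookup).** *Let $F$ be a table of $N$ independent uniform entries, independent of $O$. Let $W$ take at most $2^c$ values. Suppose that $F$ and $Y$ are independent given $(W,O)$, and that the index $p$ is a function of $(Y,O)$. Then*

$$
\Delta(F(p)\mid W,O,Y)\le\Delta(p\mid W,O)+\sqrt{c/N}.
$$

*Proof.* For a fixed index $i$, let $\delta_i(W,O)\in[0,1]$ be the distance from uniform of the law of $F(i)$ given $(W,O)$. By conditional independence, the left side equals $\mathbb E\,\delta_p(W,O)$. Replacing $p$ by an independent uniform index changes this expectation by at most $\Delta(p\mid W,O)$.

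Independence of the entries gives $\sum_iI(F(i);W\mid O)\le c$. The inequalities of Pinsker and Jensen then give $N^{-1}\sum_i\mathbb E\,\delta_i\le\sqrt{c/N}$. ∎

**The lower bound.** Let $M^l$ now denote the records, through block $l$, of $o$ and all endpoints of edges between the stars. It takes at most $2^c$ values, where $c=bwT(B+L)\le nw/K$.

As in Lemma A.3, fixing these records imposes separate conditions on the data of the two stars. The same holds if we fix $M^{l-1}$ and only some time steps of the records in block $l$, since spatial layers do not mix time steps. This supplies the conditional independence in both applications of Lemma A.6 below.

Define

$$
\varepsilon_l=\Delta\big(p_l\mid M^{l-1},\ \text{all tables except }G_{l-1}\big),
$$

so that $\varepsilon_1=0$.

Let $W_l$ list the states of the first star after temporal stage $l$, at times from $t_l$ onward. The number of these times is $(L-l+1)+\sum_{i>l}T_i\le3T_l/K$. Hence $W_l$ has at most $6nwT_l/K$ bits. It is a function of $M^{l-1}$ and the first star's data.

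Apply Lemma A.6 with $F=F_l$, $Y=G_{l-1}$, $W=(M^{l-1},W_l)$, and $O$ the remaining tables. Since $\Delta(p_l\mid W,O)\le\varepsilon_l$, we obtain

$$
\Delta\big(p'_l\mid M^{l-1},W_l,\ \text{all tables except }F_l\big)\le\varepsilon_l+\sqrt{7w/K}. \tag{2}
$$

Let $M_{\rm late}$ be the part of $M^l$ produced in block $l$ at times from $t_l$ onward. It is determined by the variables conditioned on in (2). Apply Lemma A.6 again, with $F=G_l$, $Y=F_l$, $W=(M^{l-1},M_{\rm late})$, and $O$ the remaining tables. This gives

$$
\Delta\big(p_{l+1}\mid M^{l-1},M_{\rm late},\ \text{all tables except }G_l\big)\le\varepsilon_l+\sqrt{7w/K}+\sqrt{w/K}.
$$

By causality, the rest of $M^l$ is determined by the tables placed before $t_l$, which are already conditioned on. Therefore $\varepsilon_{l+1}\le\varepsilon_l+5\sqrt{w/K}$. The prediction is a function of $M^L$, so its accuracy is at most

$$
\tfrac12+\varepsilon_{L+1}\le\tfrac12+5L\sqrt{w/K}. \qquad\blacksquare
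$$
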